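# When a Herd Can Reveal Its Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential learning model of Huang (2024), an observer uses agents' binary actions to infer whether their common source of signals is informative. Let $\gamma$ be the prior probability that it is, and let $p>1/2$ be the prior probability of the good state. We show that some signal structure satisfying Huang's assumptions lets the observer learn almost surely if and only if $p<1/(2-\gamma)$. In our construction agents herd under both sources. Above the threshold we compute the infimum of the observer's error. The threshold is an instance of a general characterization. For two actions and any finite number of states, at most one of which leaves agents indifferent, we determine the priors at which some mutually absolutely continuous signals make actions reveal the state. In particular, at a uniform prior, any finite number of suitably constructed Blackwell-ranked sources can be told apart exactly.

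## 1. Introduction

Once a crowd has settled on an action, its behavior seems to say little about the information that led it there. Huang (2024) makes this precise in a model where all agents draw signals from one source, which may be pure noise. With a uniform prior on the payoff-relevant state, an observer of actions learns whether the source is informative exactly when noise keeps the agents switching forever. This happens, for instance, when the noise has fat enough tails.

How far does learning extend beyond the uniform prior? If the prior favors one action, agents who come to distrust the source settle on that action. Learning would then require the observer to distinguish two sources that both produce herds. The same obstacle arises in a question Huang leaves for future work: whether a weak source can be distinguished from a strong one.

We show that the obstacle can be overcome, and we determine exactly when. Suppose that the source is informative with probability $\gamma$ and the state is good with probability $p>1/2$. If
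$$p<\frac1{2-\gamma},$$
there are signals satisfying all of Huang's assumptions under which agents herd almost surely and the observer still learns the source's informativeness. At or above this threshold, no mutually absolutely continuous signals allow him to do so (Theorem 1). For equally likely sources the threshold is $2/3$.

The threshold comes from a general principle. Consider a binary decision with $n\ge3$ states, at most one of which leaves agents indifferent. The *stake* of a state is its prior probability times the payoff difference between the two actions. Some mutually absolutely continuous signals make actions reveal the state if and only if the sum of the stakes lies strictly between the smallest and the largest stake (Theorem 2). As an application, we construct any finite number of strictly Blackwell-ranked sources that the observer identifies without error (Corollary 1).

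The mechanism is as follows. There are countably many histories that end in a herd, and different states can be supported on disjoint sets of them. We build signals under which every infinite run of one action eliminates all states but one. Which state survives depends on the history before the run. In a simple example, the source is noise exactly when the number of action switches is $2$ modulo $4$.

These are existence results, and the signals are tailored to the prior. Some tailoring is unavoidable: any fixed structure with unbounded signals and no ties fails along a sequence of priors decreasing to $1/2$ (Proposition 2).

**Related Literature.** We work in the framework of Banerjee (1992), Bikhchandani, Hirshleifer and Welch (1992), and Smith and Sørensen (2000). One version of Huang (2024, Proposition 6) asserts that learning of informativeness fails at every non-uniform prior. Its proof infers a common history from the fact that both sources can produce herds on the same action. Theorem 1 refutes that assertion. Her December 2026 revision claims failure only for sufficiently lopsided priors, because the unanimous history is then possible under both sources. Our impossibility arguments for lopsided priors use her unanimous history, and our main contribution is the matching construction. Her results for the uniform prior are unaffected.

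The closest work to our construction is Chen (2026, Example 2). It gives a three-state, two-action example in which the state is learned from generic priors outside the cascade region, although two states share an optimal action. That example already shows that a run can select one of two such states, and that exact ties between them obstruct learning. We treat any number of states and characterize the feasible priors across all signal structures. We also obtain learning at every feasible prior, rather than at generic ones. This matters because equally likely sources begin in a tie.

Arieli and Mueller-Frank (2021) and Kartik, Lee, Liu and Rappoport (2024) study when agents learn the correct *action* with many states. Both consider signals that, like ours, separate states pairwise without singling out any one. Lee (1993) and Ali (2018) obtain learning of the state from responsive action spaces, whereas we have only two actions.

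## 2. Model

Nature draws a *scenario* $i$ from a set $I$ of size $n\ge3$, with probabilities $\nu_i>0$. Agents $t=1,2,\dots$ choose actions $a_t\in\{\mathfrak g,\mathfrak b\}$ in order. In scenario $i$, the expected payoff of $\mathfrak g$ minus that of $\mathfrak b$ is $u_i$. Agent $t$ sees $H_t=(a_1,\dots,a_{t-1})$ and a private signal. Given $i$, signals are i.i.d. with law $\mu_i$. We write $\mathbb P_i$ for probability conditional on $i$.

**Information Structure.** An *information structure* is a family $(\mu_i)$ of mutually absolutely continuous laws, with positive densities $f_i$ relative to a common measure. Thus no signal rules out a scenario.

**Agents' Behavior.** The *stake* of scenario $i$ is $w_i=\nu_iu_i$, and $W=\sum_iw_i$. For a finite or infinite history $h$, put
$$w_i(h)=w_i\,\mathbb P_i[h],\qquad W(h)=\sum_iw_i(h).$$
By Bayes' rule, an agent with history $h$ and signal $s$ chooses $\mathfrak g$ if $\sum_iw_i(h)f_i(s)$ is positive and $\mathfrak b$ if it is negative. Ties may be broken in any way. Agents *herd* if the sequence of actions is eventually constant.

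**Asymptotic Learning.** Actions *reveal the scenario* if $\mathbb P[i\mid H_t]\to1$ $\mathbb P_i$-almost surely for every $i$. By Lévy's upward theorem, this holds if and only if the laws of the infinite history are mutually singular.

**Uncertain Informativeness.** In Huang's model, the state $\theta\in\{\mathfrak g,\mathfrak b\}$ is good with probability $p$, and an agent earns one for matching it and zero otherwise. We take $p\in[1/2,1)$, relabeling if necessary. Independently, the source is informative ($\omega=1$) with probability $\gamma\in(0,1)$. Signals have law $\mu_\theta$ if $\omega=1$ and $\mu_0$ if $\omega=0$. This gives three scenarios, with
$$(w_{\mathfrak g},w_{\mathfrak b},w_0)=\big(\gamma p,\;-\gamma(1-p),\;(1-\gamma)(2p-1)\big),\qquad W=2p-1.\tag{1}$$
*Asymptotic learning of informativeness* means that $\mathbb P[\omega=1\mid H_t]\to\omega$ almost surely.

Let $\ell=\log(f_{\mathfrak g}/f_{\mathfrak b})$, and let $F_i$ be its distribution function in scenario $i$. A structure is *regular* if it meets Huang's standing assumptions:

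- the three laws are distinct, and $\ell$ is unbounded above and below;
- each $F_i$ is continuous, and $F_{\mathfrak g}(x)+F_{\mathfrak b}(-x)=1$;
- $F_{\mathfrak b}$ is differentiable in its left tail, with $\limsup_{x\to-\infty}F_{\mathfrak b}'(x)<1$.

## 3. Contested Stakes

We call a vector of stakes $w$ *contested* if
$$\min_iw_i<W<\max_iw_i.$$
When $W>0$, this says that deleting the scenario with the largest stake would reverse the preferred action. The stakes (1) are contested exactly when $2p-1<\gamma p$, that is, when $p<1/(2-\gamma)$.

Our first lemma expresses, in terms of stakes, the overturning principle of Smith and Sørensen (2000) and the improvement principle of Banerjee and Fudenberg (2004).

**Lemma 1.** *For every finite history $h$, $W(h\mathfrak g)\ge\max\{W(h),0\}$ and $W(h\mathfrak b)\le\min\{W(h),0\}$.*

During a run of $\mathfrak g$'s, each stake shrinks in absolute value while their sum grows. If the sum starts above every individual stake, no single scenario can account for it in the limit.

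**Lemma 2.** *Suppose that at least two stakes are positive and $W\ge\max_iw_i$. Under every information structure, the history $\mathfrak g\mathfrak g\mathfrak g\cdots$ has positive probability in at least two scenarios with positive stakes.*

The following example, in the spirit of Chen (2026), shows what can happen when stakes are contested.

**Example 1 (Counting Switches).** In Huang's model let $\gamma=1/2$ and $p=(9-\sqrt{17})/8\approx0.61$. Then $w_0/|w_{\mathfrak b}|=c$, where $c=(\sqrt{17}-3)/2$ solves $c(1+c)=2(1-c)$. A signal is a pair $(j,z)\in\{\mathfrak g,\mathfrak b,0\}\times(0,1)$. Its density is $2z/5$ in scenario $j$ and $2/5$ in the other two scenarios.

Call the scenario with the larger positive stake the leader. Suppose, as is true initially, that the leader, the other positive scenario and $\mathfrak b$ have stakes $(x,cy,-y)$ with $x>y$. An agent chooses $\mathfrak b$ exactly when her signal names the leader and $z<(1-c)y/x$. A run of $\mathfrak g$'s preserves this form of the stakes. It drives $y$ to zero, since otherwise the probability of dissent would stay bounded away from zero. So only the leader survives an infinite run.

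A dissent makes the stakes proportional to $\big(\frac{1-c}2,\,c,\,-1\big)$. During the ensuing run of $\mathfrak b$'s, only signals naming $\mathfrak b$ induce $\mathfrak g$, and the two positive stakes tend to zero in fixed proportion. If this run ends, the stakes become proportional to $\big(\frac{1-c}2,\,c,\,-\frac{1+c}4\big)$. By the choice of $c$, this is the original form with the two positive scenarios exchanged.

By Lemma 1, each run lasts forever with probability at least $(1-c)/2$ in the scenario that would survive it. Each scenario has such a run among any four consecutive runs. Hence the number $S$ of switches, counted from a fictitious $a_0=\mathfrak g$, is almost surely finite, and almost surely
$$\omega=0\iff S\equiv2\pmod 4.$$

This example uses a special prior. It is also not regular, because $\ell$ has an atom at zero. Our main results remove both restrictions.

## 4. Main Results

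### 4.1. Non-Uniform Priors

**Theorem 1.** *Consider Huang's model with $p\in(1/2,1)$.*

*(i) If $p<1/(2-\gamma)$, there is a regular information structure under which asymptotic learning of informativeness holds and agents herd almost surely under both sources. One structure can be chosen for any prescribed countable set of such priors.*

*(ii) If $p\ge1/(2-\gamma)$, asymptotic learning of informativeness fails under every information structure.*

Thus perpetual disagreement, which is necessary for learning at the uniform prior, is not necessary at nearby priors. Beyond the threshold, the failure can be measured exactly.

**Proposition 1.** *Let $1/(2-\gamma)\le p<1$. The infimum of the probability of guessing $\omega$ incorrectly, over all information structures and all guesses based on the infinite history, is*
$$\min\left\{\gamma(2p-1),\ \frac{(2-\gamma)p-1}{2p-1}\right\}.$$

As $p\to1$, this tends to $\min\{\gamma,1-\gamma\}$, the error of an observer who sees nothing.

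By Theorem 1, one structure can work on a dense set of priors below the threshold. The next result shows that it cannot work on all of them. Say that a structure has *no ties* if $\sum_iw_if_i\ne0$ almost surely whenever $w_{\mathfrak g}>0>w_{\mathfrak b}$ and $w_0\ge0$. The structures we build for Theorem 1 have this property.

**Proposition 2.** *Fix $\gamma$ and an information structure with no ties and with $\ell$ unbounded above and below. Asymptotic learning of informativeness fails along some sequence of priors $p\downarrow1/2$.*

### 4.2. Many Scenarios

**Theorem 2.** *Suppose that $n\ge3$ and at most one stake is zero. There is an information structure under which actions reveal the scenario if and only if the stakes are contested. The structure can be chosen so that agents almost surely herd on the optimal action in every scenario with a nonzero stake.*

### 4.3. Weak and Strong Sources

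Now let there be $K\ge2$ informative sources, with prior probabilities $\gamma_1,\dots,\gamma_K>0$, and possibly one uninformative source. The source is independent of $\theta$. One source is *strictly stronger* than another if its signal is at least as valuable in every finite decision problem about $\theta$, and more valuable in some (Blackwell, 1953).

**Corollary 1.** *Let $p\in[1/2,1)$. There is an information structure under which the observer almost surely learns the source if and only if $p<1/(2-\max_m\gamma_m)$. In that case the informative sources can be chosen to have unbounded, symmetric and continuously distributed log-likelihood ratios, with source $m+1$ strictly stronger than source $m$ for every $m<K$.*

The condition always holds at the uniform prior. This answers Huang's question about weak and strong sources in the sense of possibility. Every informative source in the construction produces a correct herd, and the finite history before the herd identifies the source.

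## 5. Analysis

### 5.1. Signals That Cast Doubt

Let $\Delta$ be the probability simplex on $I$, with vertices $e_i$ and center $o$. Signals will be points $s\in\Delta$, where a large $s_i$ is evidence against scenario $i$. Given a probability measure $\rho$ on $\Delta$ with mean $o$, define
$$\mu_i(ds)=\kappa(1-s_i)\,\rho(ds),\qquad\kappa=\frac n{n-1}.$$
At stakes $w$, an agent then chooses $\mathfrak b$ on the set
$$B(w)=\{s:s\cdot w>W\}.$$

Fix $k=40n^2$ and $\delta=1/k$. Our starting measure $\rho_0$ is the law of
$$s=(1-r)e_J+r\eta.\tag{2}$$
Here $J$, $\eta$ and $r$ are independent, $J$ is uniform on $I$, $\eta$ is uniform on $(1-\delta)o+\delta\Delta$, and $\mathbb P[r\le x]=x^k$ on $[0,1]$. This measure is invariant under permutations of $I$, and its support contains every vertex.

We call $\rho=(1+\varphi)\rho_0$ *admissible* if it is a probability measure with mean $o$, $\varphi$ is continuous, and $\|\varphi\|_\infty\le1/2$. Distances between admissible measures are uniform distances between the functions $\varphi$.

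### 5.2. Belief Dynamics

Lemma 2 applies after any history, so learning requires that the stakes never stop being contested.

**Lemma 3 (Invariance).** *If $\rho$ is admissible and $w$ is contested, then every finite history $h$ has positive probability and $w(h)$ is contested.*

Call a contested vector with $W>0$ *decided* if all but one of its stakes are strictly below $W$. Call a vector with $W<0$ decided if its negative is.

**Lemma 4 (One Survivor).** *Let $\rho$ be admissible, and let $w(h)$ be decided with $W(h)>0$. Then $h\mathfrak g\mathfrak g\cdots$ has probability zero in every scenario except the one with the largest stake at $h$. The mirror statement holds for $\mathfrak b$.*

### 5.3. Proof Sketch of Theorem 2

Necessity follows from Lemma 2. For sufficiency, we need every infinite run to reach a decided vector. Under $\rho_0$, a scenario that is strictly ahead during a run keeps its relative lead, so the only danger is an exact tie for first place.

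We break a tie with a small perturbation of $\rho$ that directly changes the action probabilities of one agent late in the run. Reaching a decided vector is an open condition, so the repair survives all sufficiently small later perturbations. There are countably many runs, and we repair them in turn.

## 6. Conclusion

Herding does not by itself prevent an observer from identifying the source of agents' information. What decides whether identification is possible is a single inequality on the prior stakes.

Our signals are multidimensional and specially designed, and the ranked sources of Corollary 1 differ only slightly in strength. We do not characterize learning at non-uniform priors for a given structure, such as Gaussian signals. The analogue of Theorem 2 for three or more actions also remains open.

## Appendix A. Proofs of the Impossibility Results

**Proof of Lemma 1.** Let $G=\sum_iw_i(h)f_i$, so that $W(h)=\int G$. Optimal behavior gives $W(h\mathfrak g)=\int\max\{G,0\}$ and $W(h\mathfrak b)=\int\min\{G,0\}$. ∎

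**Proof of Lemma 2.** Let $h=\mathfrak g\mathfrak g\cdots$. By Lemma 1,
$$\sum_{i:\,w_i>0}w_i\,\mathbb P_i[h]\ \ge\ W(h)\ \ge\ W\ \ge\ \max_iw_i>0.\tag{3}$$
Suppose that only one term on the left is positive, say that of $i$. Then $\mathbb P_i[h]=1$, so each agent along $h$ chooses $\mathfrak g$ for $\mu_i$-almost every signal. Mutual absolute continuity gives $\mathbb P_j[h]=1$ for all $j$, a contradiction. ∎

Lemma 2 proves Theorem 1(ii), since the positive stakes in (1) belong to different sources.

It also proves necessity in Corollary 1. There the stakes are $\gamma_mp$ and $-\gamma_m(1-p)$ for each informative source, and $\gamma_0(2p-1)$ for an uninformative source of probability $\gamma_0$. Their sum is $2p-1$, which is at least every stake when $p\ge1/(2-\max_m\gamma_m)$. The positive stakes again belong to different sources.

For necessity in Theorem 2, suppose by symmetry that $W\ge\max_iw_i$. Remove one largest stake. The remaining stakes have a nonnegative sum and are not all zero, so one of them is positive. Lemma 2 applies.

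**Proof of Proposition 1.** Let $h=\mathfrak g\mathfrak g\cdots$. By (3), $w_{\mathfrak g}(h)+w_0(h)\ge2p-1$. Since $w_0(h)\le w_0$ and $w_{\mathfrak g}(h)\le w_{\mathfrak g}$,
$$\mathbb P[\omega=1,h]\ge w_{\mathfrak g}(h)\ge\gamma(2p-1),\qquad\mathbb P[\omega=0,h]=\frac{w_0(h)}{2p-1}\ge\frac{(2-\gamma)p-1}{2p-1}.$$
The error of any guess is at least the smaller of these probabilities.

For tightness, fix $j\in\{\mathfrak g,0\}$, a horizon $T$, and $0<\alpha<|w_{\mathfrak b}|/w_j$. Note that $|w_{\mathfrak b}|/w_j\le1$. Use two signals, low and high. Let the low signal have probability $1$ in scenario $\mathfrak b$, $\alpha$ in scenario $j$, and $0$ in the remaining scenario. An agent whose predecessors all chose $\mathfrak b$ strictly prefers $\mathfrak b$ after a low signal and $\mathfrak g$ after a high one.

- If $j=\mathfrak g$, guess $\omega=1$ exactly when $a_1=\mathfrak b$. The error is $\gamma p(1-\alpha)$.
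- If $j=0$, guess $\omega=0$ exactly when $a_1=\mathfrak b$ and some agent $t\le T$ chooses $\mathfrak g$. The error is $(1-\gamma)(1-\alpha+\alpha^T)$.

Replace the probabilities $0$ and $1$ by nearby interior values. This makes the laws mutually absolutely continuous, preserves the finitely many strict preferences used, and changes the errors arbitrarily little. Letting $T\to\infty$ and then $\alpha\uparrow|w_{\mathfrak b}|/w_j$ gives the two terms of the minimum. ∎

**Proof of Proposition 2.** Suppose that learning holds for all $p\in(1/2,\bar p]$, where $\bar p>1/2$.

Every finite history then has positive probability for each $p\in[1/2,\bar p]$. At $p=1/2$ this follows from unboundedness. For $p>1/2$, suppose that one action were taken almost surely after some history of positive probability. The stakes would not change, so that action would be repeated forever. The resulting infinite history would have positive probability in every scenario, contradicting learning. Since there are no ties, induction and dominated convergence now show that $w(h)$ is continuous in $p\in[1/2,\bar p]$ for each finite $h$.

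At $\bar p$, learning gives $W(H_t)/\mathbb P[H_t]\to2\bar p-1>0$ $\mathbb P_0$-almost surely. By Lemma 1, agents then herd on $\mathfrak g$. There are countably many such histories, so one of them, $h\mathfrak g\mathfrak g\cdots$ with $h$ ending in $\mathfrak g$, has positive $\mathbb P_0$-probability.

Fix this history and vary $p$. Write $w^t=w(h\mathfrak g^t)$, with sum $W^t$, and let $w^\infty$ be the limit. The absence of ties gives $W(h)>0$, so
$$w^\infty_{\mathfrak g}+w^\infty_0\ge W^\infty\ge W^t>0.$$
Exactly one of $w^\infty_{\mathfrak g}$ and $w^\infty_0$ is positive. For $p>1/2$ this follows from learning, and for $p=1/2$ from $w_0=0$.

If $w^\infty_0>0$, then $w^\infty_{\mathfrak g}=0$, so $w^t_{\mathfrak g}<W^t$ for some $t$. Conversely, this inequality gives $w^\infty_0\ge W^t-w^t_{\mathfrak g}>0$. Hence $\{p:w^\infty_0>0\}$ is relatively open, and by the same argument so is $\{p:w^\infty_{\mathfrak g}>0\}$. These two sets partition $[1/2,\bar p]$. The first contains $\bar p$ and the second contains $1/2$, which contradicts connectedness. ∎

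## Appendix B. The Construction

### B.1. Preliminaries

Put $\beta=(1-\delta)/n$. Integrating out $r$ in (2) shows that, given $J=i$, the density of $s$ is proportional to the positive part of
$$\Big(\min\Big\{1,\ \min_{j\ne i}\frac{s_j}\beta\Big\}\Big)^{k-n+1}-\Big(\frac{1-s_i}{1-\beta}\Big)^{k-n+1}.$$
So $\rho_0$ has a continuous density. The set $O$ where this density is positive is open and lies in the interior of $\Delta$. It contains each segment $[o,e_i)$.

Admissible measures give probability zero to hyperplanes. Hence agents with contested stakes are almost never indifferent, and the updated stakes depend continuously on $(w,\varphi)$. Replacing $w$ by $-w$ exchanges the two actions, so it is enough to analyze the case $W\ge0$.

For contested $w$ with $W\ge0$, label a largest stake as $w_1$ and write
$$M=w_1,\qquad d=M-W\in(0,M],\qquad L(s)=d+\sum_{j\ne1}w_js_j.$$
Since $d=-\sum_{j\ne1}w_j$, we have $L(s)=-\sum_{j\ne1}w_j(1-s_j)$.

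In (2), $\eta\cdot w\le(1/n+\delta)M\le3M/8$, and so $s\cdot w\le M-5rM/8$. Therefore
$$s\in B(w)\implies r<\frac{8d}{5M}.\tag{4}$$
In particular, $B(w)$ misses any given compact subset of $O$ once $W/M$ is close enough to one.

### B.2. Belief Dynamics

**Proof of Lemma 3.** It suffices to treat one step, with $W\ge0$. Write $B=B(w)$. There are vertices strictly on both sides of the hyperplane $s\cdot w=W$, so both actions have positive probability.

Let $\bar s$ be the $\rho$-mean of the signals that induce the observed action. Up to a positive factor, the new stakes are $w'_j=w_j(1-\bar s_j)$, with sum $W'=W-\bar s\cdot w$. Each stake keeps its sign. Put $\varepsilon=\delta+1/(k+1)<1/(20n^2)$.

*Action $\mathfrak b$.* Here $W'<0$, so we need only find $j$ with $w'_j<W'$. We first show that
$$\mathbb E_{\rho_0}[\,s\cdot w-W\mid B\,]\le\varepsilon d.\tag{5}$$
Condition on $(J,\eta)$ and put $y=\eta\cdot w$. Then $y-W\le(1-\delta)(W/n-W)+\delta d\le\delta d$, and
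$$s\cdot w-W=(1-r)(w_J-W)+r(y-W).$$

- Suppose $y\le W$. The event $B$ is empty or has the form $\{r<r^*\}$, on which $s\cdot w-W=(w_J-W)(1-r/r^*)$. The conditional mean is at most $d/(k+1)$.
- Suppose $y>W$. Up to a null set, $B=\{r>r^*\}$ for some $r^*\in[0,1)$. Also $s\cdot w-W\le(1-r)d+\delta d$, and $\mathbb E[1-r\mid r>r^*]\le1/(k+1)$.

This proves (5). Since $\rho_0/2\le\rho\le3\rho_0/2$, it follows that $-W'\le3\varepsilon d<d/n^2$.

Let $w_j=-N$ be a smallest stake, so that $N\ge d/(n-1)$. On $B$ we have $M-d<s\cdot w\le M-s_j(M+N)$. Using $M\ge d$, we obtain $s_j<d/(M+N)\le1-1/n$. Thus $-w'_j\ge N/n>d/n^2>-W'$.

*Action $\mathfrak g$.* Here $W'>0$ and $w'_1-W'=L(\bar s)$, so we need $L(\bar s)>0$. Note that $L(o)=(1-1/n)d\ge2d/3$.

Suppose first that $W\le M/2$, so that $d\ge M/2$. The average of $s\cdot w$ over the $n$ cyclic shifts of $s$ is $W/n\le W$. Hence at least one shift lies in $B^c$, and $\rho_0(B^c)\ge1/n$. Also $\mathbb E_{\rho_0}\|s-o\|_1\le2\varepsilon$. These bounds give $\|\bar s-o\|_1\le6n\varepsilon$. Since $W\ge0$, every $|w_j|$ is at most $nM$. Therefore
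$$L(\bar s)\ge M/3-6n^2\varepsilon M>0.$$

Suppose next that $W>M/2$. Then $8d/(5M)<4/5$, and (4) gives
$$\rho(B)\le\frac32\Big(\frac{8d}{5M}\Big)^k\le3\Big(\frac45\Big)^k\frac dM.$$
Since $L\le2M$ and $\rho$ has mean $o$,
$$\int_{B^c}L\,d\rho\ \ge\ L(o)-2M\rho(B)\ \ge\ d\Big(\frac23-6\Big(\frac45\Big)^k\Big)>0.\qquad∎$$

In what follows, a superscript $t$ marks the value of a quantity at step $t$ of the history under consideration.

**Lemma 5.** *Let $\rho$ be admissible. Along an infinite run of $\mathfrak g$'s from contested stakes with $W>0$, we have $d^t\to0$, and $W^t/M^t$ increases strictly to one.*

**Proof.** Each stake is monotone and hence converges, and $M^t$ is nonincreasing. By Lemma 3,
$$W^{t+1}-W^t=\kappa\int(s\cdot w^t-W^t)^+\,d\rho>0.$$
These increments tend to zero, so $\int(s\cdot w^\infty-W^\infty)^+d\rho=0$. Every vertex lies in the support of $\rho$, and therefore $M^\infty\le W^\infty$. Since $M^t>W^t$ for all $t$, we conclude that $M^\infty=W^\infty>0$. ∎

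**Proof of Lemma 4.** Restart the process at $w=w(h)$, and let $\zeta=W-\max_{j\ne1}\max\{w_j,0\}>0$. Along the run, $w^t_j\le W^t-\zeta$ for all $j\ne1$. By Lemma 3, scenario 1 therefore keeps the largest stake, and $d^t>0$.

For $s\in B^t$,
$$d^t>M^t-s\cdot w^t=\sum_{j\ne1}s_j(M^t-w^t_j)\ge\zeta(1-s_1).\tag{6}$$
Consequently $L^t\le(1+M/\zeta)d^t$ on $B^t$, and
$$d^{t+1}=d^t-\kappa\int_{B^t}L^t\,d\rho\ \ge\ d^t\Big(1-\kappa(1+M/\zeta)\,\rho(B^t)\Big).$$
The sequence $d^t$ is positive and tends to zero by Lemma 5. This forces $\sum_t\rho(B^t)=\infty$.

For $j\ne1$, (6) gives $\mu_j(B^t)\ge(1-d^t/\zeta)\rho(B^t)$. Hence $\sum_t\mu_j(B^t)=\infty$, and the probability $\prod_t(1-\mu_j(B^t))$ that the run continues forever is zero. ∎

**Lemma 6 (Leads Persist).** *Under $\rho_0$, if $w_i\ge w_j$ then $\mu_i(B(w))\le\mu_j(B(w))$. Thus, if $w_i\ge w_j>0$, action $\mathfrak g$ does not increase $w_j/w_i$.*

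**Proof.** We have $\mu_j(B)-\mu_i(B)=\kappa\int_B(s_i-s_j)\,d\rho_0$. Take $s\in B$ with $s_i<s_j$. Swapping these two coordinates does not decrease $s\cdot w$, so the swapped point also lies in $B$. The swap preserves $\rho_0$, so every negative contribution to the integral is canceled. ∎

### B.3. Breaking Ties

Fix an involution $\tau$ of $I$, acting on vectors by permuting coordinates. Fix also two scenarios $i_1,i_2$, possibly equal, and put
$$\xi=e_{i_1}-e_{\tau i_1},\qquad\xi'=e_{i_2}-e_{\tau i_2}.$$
Call $w$ *compatible* if $i_1,i_2$ have positive stakes and $\tau i_1,\tau i_2$ have negative stakes, or the reverse. Stakes keep their signs, so $\xi\cdot w(h)$ and $\xi'\cdot w(h)$ are then nonzero at every finite history.

A *ripple* is a signed measure with Lebesgue density $\partial_\xi\partial_{\xi'}\psi$, where $\psi$ is smooth and compactly supported in $O$. A ripple integrates every affine function to zero. Call an admissible measure *simple* if $\|\varphi\|_\infty<1/2$ and $\varphi$ has compact support in $O$. Adding a sufficiently small multiple of a ripple preserves simplicity.

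**Lemma 7.** *Let $\rho$ be simple, let $w$ be contested and compatible, and let $h$ be a finite history ending in action $a$. There are arbitrarily small $\tau$-invariant ripples $\sigma$ such that, under $\rho+\sigma$, the stakes along $haa\cdots$ are decided at some finite time.*

**Proof.** By symmetry take $a=\mathfrak g$. Let $w^t$ be the stakes under $\rho$ after the first $t$ actions of $h\mathfrak g\mathfrak g\cdots$. Let $\Pi^t=\{s:s\cdot w^t=W^t\}$, a hyperplane in the affine hull of $\Delta$.

*Step 1: Isolating one agent.* For a contested vector, let $\lambda=W/\max_iw_i$ if $W\ge0$ and $\lambda=W/\min_iw_i$ otherwise. This number lies in $[0,1)$ and is unchanged by permutations and by nonzero rescaling.

The hyperplane $\{s\cdot w=W\}$ determines $w-W\mathbf 1$ up to a scalar. The linear map $w\mapsto w-W\mathbf 1$ is invertible, so the hyperplane also determines $w$ up to a scalar, and hence determines $\lambda$.

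By Lemma 5, $\lambda^t$ increases strictly to one for $t\ge|h|$. Choose $T\ge|h|$ so large that:

- $\lambda^T>\lambda^t$ for all $t<T$;
- $B(v)$ misses $\operatorname{supp}\varphi$ for every contested $v$ with positive sum and $\lambda(v)\ge\lambda^T$, as (4) permits.

Then $\Pi^T$ differs from $\Pi^t$ and $\tau\Pi^t$ for every $t\ne T$. It also differs from $\tau\Pi^T$. Otherwise $\tau w^T$ and $w^T$ would be proportional with the same positive sum, and hence equal, contradicting compatibility. Finally, $\Pi^T$ differs from each hyperplane $\{s_i=s_j\}$, since $o\notin\Pi^T$.

The hyperplane $\Pi^T$ crosses the segment from $o$ to the vertex of a largest stake, so it meets $O$. Choose a closed ball $C\subset O$ centered on $\Pi^T$. By (4), there is $\bar\lambda<1$ such that $B(v)$ misses $C\cup\tau C$ for every contested $v$ with positive sum and $\lambda(v)>\bar\lambda$. Choose $T'>T$ with $\lambda^{T'}>\bar\lambda$.

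Finitely many other hyperplanes cannot cover an open piece of $\Pi^T$. So there is a closed ball $U\subset C$, centered on $\Pi^T$, that misses:

- every $\Pi^t$ with $t<T'$ and $t\ne T$;
- every $\tau\Pi^t$ with $t<T'$;
- every hyperplane $\{s_i=s_j\}$ with $i\ne j$.

*Step 2: The perturbation.* Let $\chi\ge0$ be smooth, supported in $U$, and positive at its center. Put $\psi(s)=(s\cdot w^T-W^T)\chi(s)$, and let $\sigma$ have density
$$\alpha\,\partial_\xi\partial_{\xi'}(\psi+\psi\circ\tau)$$
for a small $\alpha>0$. This ripple is $\tau$-invariant, because $\tau$ reverses both $\xi$ and $\xi'$.

Its two summands are supported in $U$ and $\tau U$. Neither affects the action probabilities of an agent whose hyperplane misses the corresponding ball. Thus $w^0,\dots,w^T$ are unchanged, and at stakes $w^T$ only the first summand matters.

Since $\psi$ vanishes on $\Pi^T$, integration by parts gives, for every affine function $A$,
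$$\int_{B^T}A\,\partial_\xi\partial_{\xi'}\psi=-c\,(\xi\cdot w^T)(\xi'\cdot w^T)\int_{\Pi^T}A\chi,\tag{7}$$
where $c>0$ normalizes surface measure. For $A=s_i-s_j$ with $i\ne j$, this is nonzero, because $A$ has a constant sign on $U$.

Consider two positive stakes at time $T$. If they are equal, Lemma 6 shows that they remain equal at time $T+1$ when $\alpha=0$, and (7) shows that they differ when $\alpha>0$. If they are unequal, Lemma 6 shows that they remain unequal when $\alpha=0$, and hence for small $\alpha$. So, for all small $\alpha>0$, the largest stake at time $T+1$ is unique.

*Step 3: The rest of the run.* By continuity, for small $\alpha$ the perturbed hyperplanes at times $T<t<T'$ still miss $U\cup\tau U$, and the perturbed value of $\lambda^{T'}$ still exceeds $\bar\lambda$. Since $\lambda^t$ continues to increase, $B^t$ misses $\operatorname{supp}\varphi$ for all $t>T$, and it misses $U\cup\tau U$ for all $t\ge T'$.

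From time $T+1$ onward, the action probabilities are therefore those given by $\rho_0$. By Lemma 6, the ratio of every other stake to the largest stays below a constant smaller than one. By Lemma 5, $W^t/M^t\to1$. So the stakes are eventually decided. ∎

**Lemma 8.** *Let $\rho^{(0)}$ be simple. Let $\mathcal W$ be a countable set of contested, compatible vectors, each with at most one zero stake. There is an admissible $\rho$, obtained from $\rho^{(0)}$ by adding a convergent series of $\tau$-invariant ripples, such that for every $w\in\mathcal W$:*

*(i) actions reveal the scenario;*

*(ii) in each scenario with a nonzero stake, agents almost surely herd on the optimal action.*

**Proof.** Enumerate the pairs $(w,h)$, where $w\in\mathcal W$ and $h$ is a nonempty finite history. At stage $m$, apply Lemma 7 to $\rho^{(m-1)}$ and the $m$th pair to obtain a simple $\rho^{(m)}$.

Being decided at a given finite time is an open condition on $\varphi$. So it holds for the $m$th pair throughout a closed ball of admissible measures around $\rho^{(m)}$, of positive radius at most $2^{-m}$. Take each ripple and each radius small enough that these balls are nested. The admissible measures form a complete metric space, so $\rho^{(m)}$ converges to an admissible $\rho$ that lies in every ball.

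Fix $w\in\mathcal W$. By Lemma 4, each eventually constant history has positive probability in at most one scenario. In that scenario the limiting action is strictly optimal.

We next show that agents herd in each scenario $i$ with $w_i\ne0$. Likelihood ratios are nonnegative martingales, so $z^t=w(H_t)/\mathbb P_i[H_t]$ converges $\mathbb P_i$-almost surely to a finite vector $z$, with $z_i=w_i$. Write $Z^t$ and $Z$ for the sums of their coordinates.

Suppose that both actions occur infinitely often. Lemma 1 gives $Z=0$, so the nonzero vector $z$ has a negative coordinate. Whenever $a_t=\mathfrak g$,
$$Z^{t+1}=\frac{\kappa\int(Z^t-s\cdot z^t)^+\,d\rho}{\mathbb P_i[a_t=\mathfrak g\mid H_t]}\ \ge\ \int(Z^t-s\cdot z^t)^+\,d\rho.$$
The right side tends to $\int(-s\cdot z)^+d\rho$, which is positive because every vertex lies in the support of $\rho$. This contradicts $Z=0$ and proves (ii).

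The scenarios with nonzero stakes are thus concentrated on disjoint countable sets of histories. A scenario with zero stake gives all these sets probability zero. The laws of the infinite history are therefore mutually singular, which proves (i). ∎

### B.4. Proofs of the Main Results

The impossibility statements were proved in Appendix A.

**Proof of Theorem 2.** Contested stakes include a positive and a negative one. Let $\tau$ exchange two such scenarios, and let $i_1=i_2$ be the positive one. Apply Lemma 8 with $\rho^{(0)}=\rho_0$ and $\mathcal W=\{w\}$. ∎

**Proof of Theorem 1(i).** Let $\tau$ exchange $\mathfrak g$ and $\mathfrak b$, and let $i_1=i_2=\mathfrak g$. Apply Lemma 8 to $\rho_0$ and the stakes (1) at the prescribed priors. All stakes are nonzero, so learning and herding follow. It remains to check regularity.

The three laws are distinct, and
$$\ell(s)=\log\frac{1-s_{\mathfrak g}}{1-s_{\mathfrak b}}.$$
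This is unbounded in both directions, since $e_{\mathfrak g}$ and $e_{\mathfrak b}$ lie in the support. Its level sets lie in lines, so each $F_i$ is continuous. The $\tau$-invariance of $\rho$ gives $F_{\mathfrak g}(x)+F_{\mathfrak b}(-x)=1$.

For $x<-\log2$, the event $\{\ell\le x\}$ occurs in (2) exactly when $J=\mathfrak g$ and
$$r\le R(x,\eta):=\frac{e^x}{1-\eta_{\mathfrak g}+e^x\eta_{\mathfrak b}}<1.$$
Hence
$$F_{\mathfrak b}(x)=\frac12\,\mathbb E_\eta\int_0^{R(x,\eta)}(1-r\eta_{\mathfrak b})\Big(1+\varphi\big((1-r)e_{\mathfrak g}+r\eta\big)\Big)\,kr^{k-1}\,dr.$$
The integrand is continuous and $R$ is smooth. So $F_{\mathfrak b}$ is differentiable on this range, and $F'_{\mathfrak b}(x)=O(e^{kx})$ as $x\to-\infty$. ∎

**Proof of Corollary 1.** The scenarios are the pairs $(m,\theta)$ and possibly one uninformative scenario. When $p<1/(2-\max_m\gamma_m)$, their stakes are contested and at most one is zero.

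Let $\tau$ exchange $(m,\mathfrak g)$ and $(m,\mathfrak b)$ for every $m$. Put $\xi_m=e_{(m,\mathfrak g)}-e_{(m,\mathfrak b)}$, and take $\xi=\xi_1$ and $\xi'=\xi_2$. Let $\chi\ge0$ be smooth, permutation invariant and compactly supported in $O$, with $\chi(o)>0$. For small $\alpha>0$, the measure
$$\rho^{(0)}(ds)=\rho_0(ds)+\alpha\sum_{m=1}^Km\,\partial^2_{\xi_m}\chi(s)\,ds$$
is simple and $\tau$-invariant. Lemma 8 gives a measure $\rho$ under which actions reveal the scenario. Each source's log-likelihood ratio is unbounded, symmetric and continuously distributed, by the argument in the previous proof.

To rank the sources, take a finite decision problem about $\theta$ with payoffs $v(a,\theta)$, absorbing the prior into $v$. A signal from source $m$ has value $V_m=\int\Phi_m\,d\rho$, where
$$\Phi_m(s)=\kappa\max_a\sum_\theta v(a,\theta)\,(1-s_{(m,\theta)}).$$
The function $\Phi_m$ is convex, and it is constant in the direction $\xi_j$ for each $j\ne m$. At least one of $\xi_1,\xi_2$ is such a direction, so ripples do not affect $V_m$. The terms $\partial^2_{\xi_j}\chi$ with $j\ne m$ do not affect it either. Thus
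$$V_m=\int\Phi_m\,d\rho_0+\alpha m\int\Phi_m\,\partial^2_{\xi_m}\chi\,ds.$$

By permutation invariance, neither integral depends on $m$. The second is nonnegative by convexity. It is positive for the problem of matching $\theta$, because $\Phi_m$ then has a kink along $\{s_{(m,\mathfrak g)}=s_{(m,\mathfrak b)}\}$, which passes through $o$. So $V_m$ is nondecreasing in $m$ for every problem, and strictly increasing for the matching problem. ∎
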